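# The Limits of Smoothness in Data for Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Makur, and Shah proposed to speed up federated empirical risk minimization (ERM) by exploiting $\eta$-Hölder smoothness of the loss gradient in the $d$-dimensional data. We determine how much this assumption can give, uniformly over all $d\ge1$ and $\eta\ge2$. The answer is governed by
$$\Lambda(\delta)=\frac{\eta}{d}+\sqrt{1+\frac d\eta}\,\Big(\frac{L_2}{\delta}\Big)^{1/\eta},$$
where $L_2$ is the Hölder constant. First, every finite sum of at most $(c\Lambda(\delta))^d$ functions whose partial derivatives differ by at most $\delta$ comes from a loss that is smooth in the data, with unchanged constants in the parameter. Second, the worst-case rank of smooth latent variable models at accuracy $\delta$ is $(\Theta(1)\Lambda(\delta))^d$, with absolute constants. Together, these results locate the data dimension at which the assumption stops being a restriction. Third, we give matching upper and lower bounds on the number of bits that each client must upload in any randomized interactive protocol. With $m$ clients, $s$ samples per client, $p$ parameters, and $\eta=\Theta(d)$, accuracy $\epsilon\le p/m$ costs $\min\{p,s,(p/(m\epsilon))^{d/(2\eta+d)}\}$ bits, up to $e^{O(d)}$ and logarithmic factors. The lower bounds rest on a bump function built from a sequential test on coin tosses.

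## I. Introduction

Given data $x^{(1)},\dots,x^{(n)}\in[0,1]^d$ and a loss $f$, the ERM problem is
$$\min_{\theta\in\mathbb R^p}F(\theta)\triangleq\frac1n\sum_{j=1}^nf(x^{(j)};\theta).\tag{1}$$
Most of optimization theory discards the data and studies an arbitrary finite sum
$$\min_{\theta\in\mathbb R^p}\frac1n\sum_{j=1}^nf_j(\theta).\tag{2}$$
A recent line of work argues that (1) is easier than (2) when $\nabla_\theta f$ is smooth in $x$. Gains have been stated for $d=O(\log\log n)$ in [2], for $d=O(\log^{0.49}n)$ in [3], and, in the federated setting, for $d=O(\log^{0.99}n)$ in [1].

These results are upper bounds. They leave open when (1) is really a special case of (2), and how large the gain can then be. The order of smoothness in [1] grows with $d$, so an answer requires bounds that are sharp in both parameters at once.

### A. Federated Learning

In federated learning, the data are divided among $m$ clients with $s$ samples each, and uploads to the server are the expensive resource. The FedLRGD algorithm of [1] uses the fact that a smooth kernel is close to one of low rank $r$. Each client uploads $rp$ weights, after which the server optimizes alone. The rank prescribed in [1, Theorem 2] grows like $(p/\epsilon)^{d/(2\eta-(4\alpha+4)d)}$, where $\alpha\ge1$ is a conditioning exponent.

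Bit complexity has been studied for distributed optimization of general convex functions [4], [5] and for one-shot learning from i.i.d. samples [6]. Those problem classes do not involve smoothness in the data.

### B. Main Contributions

1. Theorem 1 realizes arbitrary finite sums (2) as problems (1) that are smooth in the data.
2. Theorem 2 gives the sharp form of the low rank approximation result [1, Theorem 1]. It also shows that Theorem 1 is optimal up to an absolute constant in the base.
3. Theorem 3 determines the bit complexity of federated ERM with smoothness in the data. The lower bound permits unlimited interaction. When $p\ge s$, a single round attains it.
4. Proposition 1 identifies the critical data dimension. For example, when $\eta=\Theta(d^a)$ with $0\le a<1$, it is $\frac{2+o(1)}{1-a}\frac{\log n}{\log\log n}$.

### C. Outline

Section II fixes the model and reviews earlier work. Section III states the results. Sections IV, V, and VI prove Theorems 1, 2, and 3, respectively, and Section VII concludes. Proposition 1 is proved in the Appendix.

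## II. Formal Setup

### A. Notational Preliminaries

Let $[N]=\{1,\dots,N\}$, and let $e_i$ be the $i$th standard basis vector. For $\nu\in\mathbb Z_+^d$, $\partial^\nu$ is the corresponding partial derivative in $x$, of order $|\nu|$. Throughout, $\eta\ge2$ is real, and
$$\ell=\lceil\eta\rceil,\quad l=\ell-1,\quad\beta=\eta-l,\quad D=1+\frac d\eta,\quad\Lambda(\delta)=\frac\eta d+\sqrt D\Big(\frac{L_2}\delta\Big)^{1/\eta}.$$
As in [1], the Hölder class $\mathcal H$ consists of all $u\in C^l([0,1]^d)$ such that
$$|\partial^\nu u(x)-\partial^\nu u(y)|\le L_2\|x-y\|_1^\beta\qquad\text{for all }x,y\text{ and }|\nu|=l.$$

### B. Assumptions on Loss Function

Write $g_i=\partial f/\partial\theta_i$. A loss is *admissible* if it satisfies the following.

1. **Smoothness in parameter:** each $\nabla_\theta f(x;\cdot)$ is $L_1$-Lipschitz.
2. **Strong convexity:** each $f(x;\cdot)$ is $\mu$-strongly convex, where $0<\mu\le L_1$.
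3. **Smoothness in data:** each $g_i(\cdot;\theta)$ belongs to $\mathcal H$.
4. **Bounded spread:** $|g_i(x;\theta)-g_i(y;\theta)|\le B$ for all $i,x,y,\theta$.

The first three conditions are those of [1]. The fourth weakens its bounded gradient assumption so that it is compatible with strong convexity on $\mathbb R^p$. We omit the non-singularity and conditioning assumptions of [1]. Section III-B explains why they cannot be retained as stated.

### C. Background Literature

Upper bounds on the rank of smooth latent variable models appear in [7], [8], [1], and for analytic models in [9], [10]. For fixed $d$ and $\eta$, the exponent $d/\eta$ is classical [11].

The closest work on the role of $d$ is by Krieg [12]. For a fixed integer $\eta$, he shows that uniform recovery of a function whose derivatives up to order $\eta$ are bounded needs $(c_\eta\sqrt d\,\delta^{-1/\eta})^d$ function values. He proves a matching upper bound for even $\eta$. Our upper bound builds on his grid recursion. For infinitely differentiable functions, Novak and Woźniakowski [13] prove the lower bound $2^{\lfloor d/2\rfloor}$.

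The lower bound in [12] uses a bump supported in a Euclidean ball, and such bumps cannot give the right dependence on $\eta$. By Taylor's theorem, a bump of height one and radius $\rho$ has an $\ell$th derivative of size at least $\ell!/\rho^\ell$. Derivatives of size $e^{O(\ell)}$ therefore force $\rho=\Omega(\ell)$. The sharp bound needs a support with the volume of a ball of radius $O(\sqrt\ell)$. Lemma 1 provides this on the torus. Its idea, that a procedure on coin tosses which rarely changes its decision late has a smooth acceptance probability, is familiar from Bernoulli factories [14].

Our protocol uses a random rounding in the style of [15], [16]. Its gain over deterministic approximation parallels the gain in randomized integration [17]. The entropy argument in Section VI-A is of the kind used for distributed mean estimation [18], [19].

### D. Rank and Communication Complexity

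A *smooth latent variable model* is a matrix $M\in\mathbb R^{n\times k}$ with $M_{j,t}=g(y^{(j)};\vartheta^{(t)})$, where each $g(\cdot;\vartheta)$ belongs to $\mathcal H$. Let $M_r$ be its best approximation of rank at most $r$ in Frobenius norm.

**Definition 1 (Approximate Rank and Node Number).** $R(\delta)$ is the least $r$ such that $\frac1{nk}\|M-M_r\|_{\mathrm F}^2\le\delta^2$ for all smooth latent variable models of all sizes. $Q(\delta)$ is the least $r$ for which there are nodes $y_1,\dots,y_r\in[0,1]^d$ and real functions $w_1,\dots,w_r$ with
$$\Big|u(x)-\sum_{t=1}^rw_t(x)u(y_t)\Big|\le\delta\qquad\text{for all }u\in\mathcal H,\ x\in[0,1]^d.\tag{3}$$

Applying (3) to each column shows that $R(\delta)\le Q(\delta)$. The nodes play the role of the server's samples in FedLRGD.

For communication, let $n=ms$. All parties know $f$, have unlimited computing power, and may use shared and private randomness. In each round, the server sends arbitrary messages for free and requests replies of specified lengths. Finally, it outputs a point $\hat\theta$.

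**Definition 2 (Communication Complexity).** $\mathsf{CC}(\epsilon)$ is the least $k$ such that every admissible loss has a protocol in which, on every dataset, each client uploads at most $k$ bits in total and $\mathbb E[F(\hat\theta)]-\min F\le\epsilon$.

## III. Main Results and Discussion

### A. Embedding of Finite Sums

**Theorem 1 (Embedding).** Let $c_0=10^{-4}$, $\Delta>0$, and $1\le N\le\lceil(c_0\Lambda(\Delta))^d\rceil$. There are points $x_1,\dots,x_N\in[0,1]^d$ and functions $\varphi_1,\dots,\varphi_N\ge0$ with $\sum_j\varphi_j=1$ and $\varphi_j(x_j)=1$, such that
$$\sum_ja_j\varphi_j\in\mathcal H\qquad\text{whenever}\quad\max_ja_j-\min_ja_j\le\Delta.$$
Consequently, let $f_1,\dots,f_N$ be any $\mu$-strongly convex functions with $L_1$-Lipschitz gradients such that $\|\nabla f_j(\theta)-\nabla f_k(\theta)\|_\infty\le\Delta$ for all $j,k,\theta$. Then
$$f(x;\theta)=\sum_j\varphi_j(x)f_j(\theta)$$
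is admissible with $B=\Delta$, and $f(x_j;\cdot)=f_j$.

The second assertion follows from the first, because each $f(x;\cdot)$ is a convex combination of the $f_j$. Thus, in this range, smoothness in the data places no restriction on the summands. Lower bounds for such sums transfer to (1), both for communication and for algorithms that query gradients only at training points.

### B. Latent Variable Model Approximation

**Theorem 2 (Sharp Low Rank Approximation).** For all $d\ge1$, $\eta\ge2$, and $0<\delta\le L_2$,
$$\big(10^{-5}\Lambda(\delta)\big)^d\le R(\delta)\le Q(\delta)\le\big(48\,\Lambda(\delta)\big)^d.$$
The lower bound is witnessed by a matrix with entries $\pm2\delta$.

For comparison, [1, Theorem 1] gives
$$R(\delta)^{1/d}=O\big(\eta+d+D(L_2/\delta)^{1/\eta}\big).$$
So $\eta+d$ can be replaced by $\eta/d$, and $D$ by $\sqrt D$, and neither can be reduced further. The analysis of FedLRGD approximates individual gradients to accuracy $\delta\asymp\sqrt{\epsilon/p}$. Theorem 2 gives the rank that this step needs in the worst case, and its exponent in $p/\epsilon$ is $d/(2\eta)$.

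Low rank approximation also limits conditioning. For fixed $d,\eta,L_2$, every $r\times r$ smooth latent variable model is entrywise within $O(r^{-\eta/d})$ of a singular matrix. Its least singular value is therefore $O(r^{1-\eta/d})$. The conditioning assumption of [1] requires this value to be at least $r^{-\alpha}$ for all large $r$, which forces $\alpha\ge\eta/d-1$. This is incompatible with the hypothesis $\eta>(2\alpha+2)d$ of [1, Theorem 2]. Our upper bounds need neither condition.

### C. Communication Complexity of Federated ERM

Let $K=p/(m\epsilon)$. For $t>0$, define
$$\Phi(t)=\min\Big\{tp,\ ts,\ tK,\ \Big(\frac{t\eta}d\Big)^d+\big((tD)^\eta K\big)^{\frac d{2\eta+d}}\Big\}.$$

**Theorem 3 (Bit Complexity).** There are constants $c_1,C_1>0$, depending only on $\mu,L_1,L_2,B$, such that for all $d,p,m,s\ge1$, $\eta\ge2$, and $0<\epsilon\le p/m$,
$$\Big\lfloor\frac{\Phi(c_1)}8\Big\rfloor\le\mathsf{CC}(\epsilon)\le C_1\,d\,\Phi(C_1)\log^2\frac{d\eta p}\epsilon.$$
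If the term $tp$ is omitted from $\Phi$, the upper bound is attained in one round.

The first three terms of $\Phi$ correspond to gradient descent, uploading all data, and subsampling. Only the last term uses the order of smoothness. Its second summand is a weighted geometric mean of $K$ and $(tD)^{d/2}$. Hence the lower bound is of order $\min\{p,s,K\}$ whenever $\min\{p,s,K\}\le(c_1D)^{d/2}$.

In the regime $\eta=\Theta(d)$ of [1], with $d=o(\log(p/\epsilon))$, the theorem gives
$$1+\mathsf{CC}(\epsilon)=\min\Big\{p,\ s,\ \Big(\frac p{m\epsilon}\Big)^{\frac d{2\eta+d}}\Big\}\Big(\frac p\epsilon\Big)^{o(1)}.$$
Compared with the $rp$ numbers uploaded in FedLRGD, the leading factor $p$ disappears, the exponent falls to $d/(2\eta+d)$, and the cost decreases with $m$. No protocol improves on this beyond the stated factors.

### D. The Critical Data Dimension

**Proposition 1 (Threshold in Dimension).** Fix $L_2$ and $\delta,\Delta\in(0,L_2]$, and let $n\to\infty$.

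1. Let $\eta=\Theta(d^a)$ with $a\ge0$, $a\ne1$, and put $\gamma=\max\{(1-a)/2,\,a-1\}$. If $d=(t+o(1))\log n/\log\log n$ with $t>0$, then $R(\delta)$ and $Q(\delta)$ both equal $n^{\gamma t+o(1)}$. If $t>1/\gamma$, the conclusion of Theorem 1 eventually holds with $N=n$.
2. If $\eta=\Theta(d)$, then $Q(\delta)=e^{O(d)}$.
3. For every $\eta$, the conclusion of Theorem 1 holds with $N=n$ once $d\ge2\lceil\log_2n\rceil$.

Below the threshold $t=1/\gamma$, polynomially fewer than $n$ nodes reproduce every gradient to accuracy $\delta$. Above it, the $n$ summands are arbitrary. The choice $\eta=\Theta(d)$ made in [1] tolerates the largest dimension, because $\Lambda$ diverges when $\eta/d$ tends to $0$ or to $\infty$. With this choice, low rank structure persists up to a small multiple of $\log n$ and fails at a larger one.

## IV. Analysis of the Embedding

### A. A Bump Function from a Sequential Test

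We use two classical facts. Bernstein's inequality says that an entire function $v$ of exponential type $\sigma$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|v'|\le\sigma\sup_{\mathbb R}|v|$. The Chernoff bounds say that a sum $S$ of independent Bernoulli variables satisfies, for $0<a\le M$,
$$\mathbb P(S\le M-a)\le e^{-a^2/(2M)}\ \text{ if }\mathbb ES\ge M,\qquad\mathbb P(S\ge M+a)\le e^{-a^2/(3M)}\ \text{ if }\mathbb ES\le M.$$

Let $\lambda(x)=\sum_{i=1}^d\sin^2(\pi x_i)$ and $T=512\ell$.

**Lemma 1 (Bump Function).** There is a $\mathbb Z^d$-periodic function $b\in C^\ell(\mathbb R^d)$ such that $0\le b\le1$, $b(0)=1$, $b(x)=0$ whenever $\lambda(x)\ge T$, and
$$\|\partial^\nu b\|_\infty\le(4\pi)^{|\nu|}\qquad\text{for }|\nu|\le\ell.$$

*Proof.* Given $x$, take $d$ coins with head probabilities $\sin^2(\pi x_i)$. At stage $k=0,1,\dots$, toss each coin $8^k$ times, independently. Let $X_k$ be the total number of heads at this stage divided by $8^k$, so that $\mathbb EX_k=\lambda(x)$. With the increasing thresholds $t_k=T(1-2^{-k-1})$, define
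$$b_k(x)=\mathbb P(X_j\le t_j\text{ for all }j\le k),\qquad b=\lim_{k\to\infty}b_k.$$
Clearly $b$ is periodic, $0\le b\le1$, and $b(0)=1$. If $\lambda(x)\ge T$, then $b(x)\le\mathbb P(X_k\le t_k)\le e^{-2^kT/8}$ for all $k$, so $b(x)=0$.

We next show that a first failure at a late stage is unlikely for every $x$. For $k\ge1$, let $q_k=b_{k-1}-b_k\ge0$. The midpoint $\bar t$ of $t_{k-1}$ and $t_k$ lies in $[T/2,T]$, at distance $a=T2^{-k-2}$ from both. If $\lambda(x)\ge\bar t$, then
$$q_k(x)\le\mathbb P(X_{k-1}\le\bar t-a)\le e^{-8^{k-1}a^2/(2T)}=e^{-2^kT/256}.$$
Otherwise,
$$q_k(x)\le\mathbb P(X_k\ge\bar t+a)\le e^{-8^ka^2/(3T)}=e^{-2^kT/48}.$$
Hence $\|q_k\|_\infty\le e^{-2^{k+1}\ell}\le e^{-4k\ell}$.

Each coin is tossed at most $2\cdot8^k$ times through stage $k$. Thus $q_k$ is a $1$-periodic trigonometric polynomial of degree at most $2\cdot8^k$ in each variable. Applying Bernstein's inequality one variable at a time gives, for $|\nu|\le\ell$,
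$$\|\partial^\nu q_k\|_\infty\le(4\pi8^k)^{|\nu|}e^{-4k\ell}\le(4\pi)^{|\nu|}6^{-k},$$
where we use $8e^{-4}<1/6$. Likewise, $\|\partial^\nu b_0\|_\infty\le(2\pi)^{|\nu|}$. So the series $b=b_0-\sum_{k\ge1}q_k$ converges in $C^\ell$, and for $1\le|\nu|\le\ell$,
$$\|\partial^\nu b\|_\infty\le(2\pi)^{|\nu|}+\tfrac15(4\pi)^{|\nu|}\le(4\pi)^{|\nu|}.\qquad\blacksquare$$

### B. Proof of Theorem 1

Call a family of pairs $(x_j,\varphi_j)$ *good* if $\varphi_j\ge0$, $\sum_j\varphi_j\le1$, $\varphi_j(x_j)=1$, and $\sum_ja_j\varphi_j\in\mathcal H$ whenever all $|a_j|\le\Delta$. Subfamilies of good families are good. If we replace $\varphi_1$ by $1-\sum_{j\ge2}\varphi_j$, then $\sum_ja_j\varphi_j=a_1+\sum_{j\ge2}(a_j-a_1)\varphi_j$, and we obtain the conclusion of the theorem. It therefore suffices to construct two good families, of sizes at least
$$\Big(\frac{\sqrt D(L_2/\Delta)^{1/\eta}}{5000}\Big)^d\qquad\text{and}\qquad\Big(\frac\eta{4d}\Big)^d,\tag{4}$$
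because the larger of these is at least $(\Lambda(\Delta)/5004)^d$.

*Step 1: Packing the torus.* Since $|\sin\pi(t-t')|=\frac12|e^{2\pi\mathrm it}-e^{2\pi\mathrm it'}|$, the function $\sqrt{\lambda(x-y)}$ is a metric on $\mathbb R^d/\mathbb Z^d$. Let $\mathcal A$ be a maximal set with pairwise distances greater than $3\sqrt T$. The functions $b(\cdot-z)$, $z\in\mathcal A$, have disjoint closed supports.

We have $|\sin\pi t|\ge2|t|$ for $|t|\le1/2$, and the Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. So, on the torus,
$$\operatorname{vol}\{\lambda\le9T\}\le\Big(\frac32\sqrt{2\pi eT/d}\Big)^d\le\big(141\sqrt{\ell/d}\big)^d.\tag{5}$$
By maximality, the translates of this set by $\mathcal A$ cover the torus. Using $\ell\le3\eta/2$, we obtain
$$|\mathcal A|^{1/d}\ge\max\Big\{1,\frac{\sqrt{d/\ell}}{141}\Big\}\ge\frac{\sqrt{1+d/\ell}}{142}\ge\frac{\sqrt D}{174}.$$

*Step 2: Separating the periods.* Let $\psi(t)=(\sin(\pi t)/(\pi t))^2$. This function has exponential type $2\pi$, and satisfies $\psi(0)=1$ and $\sum_{j\in\mathbb Z}\psi(t-j)=1$. For $z\in\mathcal A+\mathbb Z^d\subset\mathbb R^d$, put
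$$\varphi_z(x)=b(x-z)\prod_{i=1}^d\psi(x_i-z_i).$$
Then $\varphi_z\ge0$, $\varphi_z(z)=1$, and $\sum_z\varphi_z\le1$.

Consider a finite sum $u=\sum_za_z\varphi_z$ with $|a_z|\le1$. Near any point, $u$ equals a single translate of $b$ times a function $v$ that is bounded by $1$ on $\mathbb R^d$ and has type $2\pi$ in each variable. Bernstein's inequality gives $\|\partial^\nu v\|_\infty\le(2\pi)^{|\nu|}$. By Lemma 1 and the Leibniz rule,
$$\|\partial^\nu u\|_\infty\le(6\pi)^{|\nu|}\qquad\text{for }|\nu|\le\ell.$$

*Step 3: Rescaling.* Let $\omega=(L_2/(2\Delta))^{1/\eta}$ and $P=\omega/(6\pi)$. By averaging over translations, some cube of side $P$ contains at least $|\mathcal A|P^d$ points of $\mathcal A+\mathbb Z^d$. Keep these points and rescale the cube to $[0,1]^d$. The derivative bounds become $\omega^{|\nu|}$. Thus, for $|\nu|=l$,
$$|\partial^\nu u(x)-\partial^\nu u(y)|\le\min\{2\omega^l,\ \omega^{l+1}\|x-y\|_1\}\le2\omega^\eta\|x-y\|_1^\beta.\tag{6}$$
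Since $2\omega^\eta\Delta=L_2$, the family is good. Its size is at least the first quantity in (4), because $174\cdot6\pi\sqrt2<5000$.

*Step 4: Very high smoothness.* If $l<3d$, the second quantity in (4) is less than one, and the constant function $1$ suffices. Otherwise, let $t=\lfloor(l/d+1)/2\rfloor\ge l/(3d)\ge\eta/(4d)$. The classical Hermite–Fejér polynomials for $t$ Chebyshev nodes in $[0,1]$ have degree at most $2t-1$. They are non-negative on $[0,1]$, sum to one, and each equals one at its own node. Their $t^d$ tensor products have total degree at most $l$, so all their linear combinations lie in $\mathcal H$. They form the second good family. $\blacksquare$

**Remark (Random Data).** When $\eta\ll d$, the points need not be specially placed. Let $\Delta\le L_2$, let $x_1,\dots,x_N$ be i.i.d. uniform, and set $\varphi_j(x)=b((x-x_j)/(8\pi))$. Delete every $j$ such that $\lambda((x_j-x_k)/(8\pi))\le9T$ for some $k\ne j$. By (5), the expected fraction deleted is at most $N(1128\pi\sqrt{\ell/d})^d$. The remaining family is good, by (6) with $\omega=1/2$.

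## V. Analysis of Latent Variable Model Approximation

### A. Proof of the Lower Bound in Theorem 2

Apply Theorem 1 with $\Delta=4\delta$ and the largest permitted $N$. Let $N'>N/2$ be the largest power of two not exceeding $N$, and let $M$ be $2\delta$ times a Hadamard matrix of order $N'$. Each column of $M$ consists of the values of a function in $\mathcal H$ at $x_1,\dots,x_{N'}$. So $M$ is a smooth latent variable model.

All singular values of $M$ are equal, and hence $\|M-M_r\|_{\mathrm F}^2/N'^2=4\delta^2(1-r/N')$ for $r\le N'$. It follows that $R(\delta)\ge3N'/4\ge3N/8$. The bound follows from $\Lambda(4\delta)\ge\Lambda(\delta)/2$. $\blacksquare$

### B. Proof of the Upper Bound in Theorem 2

By scaling, assume $L_2=1$ and $\delta\le1$. Say that $u$ is *flat* on $Z$ if $\partial^\nu u=0$ on $Z$ for all $|\nu|\le l$. The following reduction is standard, cf. [12, Lemmas 1 and 2].

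**Lemma 2 (From Flat Functions to Nodes).** Let $Z\subset[0,1]^d$ be finite and non-empty. If every $u\in\mathcal H$ that is flat on $Z$ has $\|u\|_\infty<\delta$, then $Q(\delta)\le\binom{l+d}d|Z|$.

*Proof.* Replace each $z\in Z$ by the cluster $\{z+t\nu:\nu\in\mathbb Z_+^d,\ |\nu|\le l\}$, reflecting coordinates so that it lies in the cube. Let $Y_t$ be the union of the clusters. We claim that for some small $t>0$, every $u\in\mathcal H$ vanishing on $Y_t$ has $\|u\|_\infty\le\delta$.

Otherwise, choose counterexamples $u_t$ with $t\to0$. The Taylor polynomial of degree $l$ of $u_t$ at $z$ is $O(t^\eta)$ on the cluster. Values on $\{\nu:|\nu|\le l\}$ determine a polynomial of degree $l$, so $\partial^\nu u_t(z)=O(t^{\eta-|\nu|})\to0$ for $|\nu|\le l$. By the Hölder condition and the Arzelà–Ascoli theorem, a subsequence converges in $C^l$. Its limit lies in $\mathcal H$, is flat on $Z$, and has norm at least $\delta$. This contradiction proves the claim.

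Let $|\cdot|_{\mathcal H}$ be the seminorm with unit ball $\mathcal H$, and fix $x$. On functions vanishing on $Y_t$, we have $|u(x)|\le\delta|u|_{\mathcal H}$. By the Hahn–Banach theorem, this functional has an extension $\chi$ to the span of $\mathcal H$ with the same bound. The functional $u\mapsto u(x)-\chi(u)$ is zero whenever $u$ vanishes on $Y_t$. It is thus a linear combination of evaluations on $Y_t$, which gives (3). $\blacksquare$

*Case 1: $l\ge d$.* Let $Z$ be the centers of $G^d$ equal subcubes, where $G=\lceil2e(d/\eta)\delta^{-1/\eta}\rceil$. If $u\in\mathcal H$ is flat on $Z$, Taylor's theorem gives, as in [1, Lemma 1],
$$\|u\|_\infty\le\frac{(d/(2G))^\eta}{l!}\le\Big(\frac{ed}{\eta G}\Big)^\eta<\delta,$$
where we use $l!\ge(\ell/e)^\ell/\ell\ge(\eta/(2e))^\eta$. Since $\binom{l+d}d\le(2e\eta/d)^d$, Lemma 2 yields
$$Q(\delta)^{1/d}\le2e\eta/d+4e^2\delta^{-1/\eta}\le48\Lambda(\delta).$$

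*Case 2: $l<d$.* Let $G=\lceil10\sqrt D\,\delta^{-1/\eta}\rceil$, $h=1/G$, and $Z=\{0,h,\dots,1\}^d$. Here $\binom{l+d}d\le4^d$ and $4(G+1)\le48\Lambda(\delta)$. So it suffices to show that every $u\in\mathcal H$ that is flat on $Z$ has $\|u\|_\infty<\delta$.

Linear interpolation on an interval of length $h$ has error at most $h^2/8$ times the Lipschitz constant of the derivative. Apply this in each coordinate in turn. If $v$ vanishes at the vertices of a grid cell, and each $\partial v/\partial x_i$ is $L$-Lipschitz in $x_i$ there, then
$$|v|\le dh^2L/8\quad\text{on the cell}.\tag{7}$$
For $\eta=2$, this already gives $\|u\|_\infty\le Dh^2/4<\delta$.

Now let $l\ge2$, and put $A_j=\max_{|\nu|=j}\|\partial^\nu u\|_\infty$. Let $\tau=\lceil\sqrt D\rceil h$. Then $\sqrt Dh\le\tau\le2\sqrt Dh\le1/5$ and $dh^2\le\ell\tau^2$.

*Step 1: Derivatives of order $l$.* Fix a grid cell $E$ and $|\nu|=l$. Write $\partial^\nu u=\partial^2v/\partial x_j\partial x_k$, where $v$ is a derivative of $u$ of order $l-2$. Since $4\tau+h\le1$, there are vectors $y=\pm\tau e_j$ and $z=\pm\tau e_k$, equal if $j=k$, such that $E+y$, $E+z$, and $E+y+z$ lie in the cube. On $E$, define
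$$V(x)=\tau^{-2}\big(v(x+y+z)-v(x+y)-v(x+z)+v(x)\big).$$
Up to sign, $V(x)$ is an average of $\partial^\nu u$ over points within $\ell^1$-distance $2\tau$ of $x$. Hence $|\partial^\nu u(x)|\le|V(x)|+2\tau^\beta$.

Since $\tau$ is a multiple of $h$, $V$ vanishes at the vertices of $E$. The Hölder condition gives $|\partial^2V/\partial x_i^2|\le2\tau^{\beta-2}$ for each $i$. By (7), $|V|\le\ell\tau^\beta/4$. As $\ell\ge3$, we get
$$A_l\le(2+\ell/4)\tau^\beta\le\ell\tau^\beta.\tag{8}$$

*Step 2: Derivatives of order $l-1$.* By (7), $A_{l-2}\le\ell\tau^2A_l/8$. A Taylor expansion with step $\tau$ in one coordinate gives
$$A_{l-1}\le\frac2\tau A_{l-2}+\frac\tau2A_l\le\ell\tau A_l.\tag{9}$$

*Step 3: Descent to order zero.* We use the recursion of [12, Lemma 3]. Let $A_{j,i}$ be defined like $A_j$, but with the supremum restricted to points whose last $d-i$ coordinates are multiples of $h$. Then $A_{j,0}=0$ and $A_{j,d}=A_j$. For $j\le l-2$, interpolation in coordinate $i$ gives
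$$A_{j,i}\le A_{j,i-1}+\frac{h^2}8A_{j+2,i},\qquad\text{and hence}\qquad A_{j,i}\le\frac{h^2}8\sum_{i'=1}^iA_{j+2,i'}.$$
Iterate this $J=\lfloor l/2\rfloor$ times. There are $\binom{d+J-1}J$ non-increasing sequences of length $J$ in $[d]$. Since $J\ge\eta/4$, their number is at most $(4eD)^J$. Therefore $A_0\le(e\tau^2/2)^JA_{2J}$.

Now $2J\in\{l-1,l\}$, and $\ell^2\le3^l$. So (8) and (9) give
$$A_0\le\ell^2(e/2)^J\tau^\eta\le(4\tau)^\eta\le(8\sqrt Dh)^\eta<\delta.\qquad\blacksquare$$

## VI. Analysis of Communication Complexity

### A. Proof of the Lower Bound in Theorem 3

Choose $c_1\in(0,c_0]$ so small that
$$128\mu c_1\le B^2\qquad\text{and}\qquad\sqrt{c_1}\max\{1,16\sqrt\mu/L_2\}\le c_0.$$
Let $N=\lfloor\Phi(c_1)/4\rfloor$. We may assume $N\ge1$, and it suffices to show that $\mathsf{CC}(\epsilon)>N/2$.

*Step 1: The loss.* Put $\Delta=\sqrt{512\mu N/K}$. Since $N\le c_1K/4$, we have $\Delta\le B$. Also, $2N$ is at most one of the two summands in the last term of $\Phi(c_1)$. Thus either $(2N)^{1/d}\le c_1\eta/d$, or
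$$(2N)^{1/d}\le\sqrt{c_1D}\Big(\frac K{2N}\Big)^{1/(2\eta)}=\sqrt{c_1D}\Big(\frac{16\sqrt\mu}\Delta\Big)^{1/\eta}.$$
In both cases, $2N\le(c_0\Lambda(\Delta))^d$.

Take a Hadamard matrix whose order is the largest power of two not exceeding $p$. Padding $N$ of its rows with zeros gives orthogonal vectors $v_1,\dots,v_N\in\{0,\pm1\}^p$ with $\|v_j\|_2^2\ge p/2$. Theorem 1 supplies an admissible loss and $2N$ points $x_{j,\sigma}$ such that
$$f(x_{j,\sigma};\theta)=\frac\mu2\|\theta\|_2^2-\frac{\sigma\Delta}2v_j^{\mathrm T}\theta,\qquad j\in[N],\ \sigma=\pm1.$$

*Step 2: The data.* Each client $c$ draws an independent uniform vector $\sigma^c\in\{\pm1\}^N$. It holds $\lfloor s/N\rfloor$ copies of $x_{j,\sigma_j^c}$ for each $j$, and its remaining samples equal $x_{1,1}$. Then $F(\theta)-\min F=\frac\mu2\|\theta-\theta^\star\|_2^2$, where
$$\theta^\star=\theta_0+\rho\sum_{c=1}^m\sum_{j=1}^N\sigma_j^cv_j,\qquad\rho=\frac{\Delta\lfloor s/N\rfloor}{2\mu ms}\ge\frac\Delta{4\mu mN},$$
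and $\theta_0$ is deterministic.

*Step 3: The error.* Consider a protocol with at most $N/2$ bits per client, and fix all its randomness. Let $\Pi$ be the transcript. The inputs that produce a given transcript form a product set. So $\sigma^1,\dots,\sigma^m$ are independent given $\Pi$.

Once the other clients' inputs are fixed, $\Pi$ takes at most $2^{N/2}$ values. Hence, with entropies in bits,
$$\sum_jH(\sigma^c_j\mid\Pi)\ge H\big(\sigma^c\mid\Pi,(\sigma^{c'})_{c'\ne c}\big)\ge N/2.$$
The binary entropy at $t$ is at most $2\sqrt{t(1-t)}$, so the variance of a random sign is at least the square of its entropy. Jensen's inequality gives $\sum_j\mathbb E\operatorname{Var}(\sigma_j^c\mid\Pi)\ge N/4$.

The output is a function of $\Pi$. By conditional independence and the orthogonality of the $v_j$,
$$\mathbb E[F(\hat\theta)-\min F]\ge\frac\mu2\rho^2\cdot\frac p2\cdot\frac{mN}4\ge\frac{\Delta^2p}{256\mu mN}=2\epsilon.$$
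Averaging over the protocol's randomness shows that it fails on some dataset. $\blacksquare$

### B. Proof of the Upper Bound in Theorem 3

Each client will upload a sparse random probability measure. The weights must be non-negative, so that the server's objective remains strongly convex.

**Lemma 3 (Balanced Sparsification).** Let $N\in\mathbb N$, and let $\mathcal V\subseteq\mathbb R^s$ be a subspace of dimension $r$ that contains the all-ones vector $\mathbf1$. There is a random probability vector $W$ with at most $N+2r$ non-zero entries such that $\mathbb EW=\mathbf1/s$ and
$$\operatorname{Var}(W^{\mathrm T}u)\le\frac2N\min_{v\in\mathcal V}\|u-v\|_\infty^2\qquad\text{for all }u\in\mathbb R^s.$$

*Proof.* Start from $W=\mathbf1/s$, and stop immediately if $N\ge s$. Otherwise, let $I=\{j:0<W_j<1/N\}$, and repeat the following step while $|I|\ge2r$.

Let $\mathcal U$ be the space of vectors supported on $I$ and orthogonal to $\mathcal V$. Then $\dim\mathcal U\ge|I|/2$. Take an orthonormal basis $(z_a)$ of $\mathcal U$. Let $\alpha_a^\pm>0$ be the largest numbers with $W\pm\alpha_a^\pm z_a\in[0,1/N]^s$. Choose $a$ with probability $\zeta/(\alpha_a^+\alpha_a^-)$, where $\zeta$ normalizes these probabilities. Move to one of the two points $W\pm\alpha_a^\pm z_a$, with probabilities that give the move mean zero.

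Each step preserves the sum of the entries and removes an index from $I$. So the process stops within $s$ steps, with at most $N+2r$ non-zero entries.

A step has conditional covariance $\zeta P_{\mathcal U}$, where $P_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$. It therefore increases $\|W\|_2^2$ by $\zeta\dim\mathcal U$ in conditional expectation. If $v\in\mathcal V$ and $\|u-v\|_\infty\le\delta$, the conditional variance of the change in $W^{\mathrm T}u$ is
$$\zeta\|P_{\mathcal U}(u-v)\|_2^2\le\zeta|I|\delta^2\le2\delta^2\zeta\dim\mathcal U.$$
Summing over the martingale increments gives $\operatorname{Var}(W^{\mathrm T}u)\le2\delta^2\,\mathbb E\|W\|_2^2\le2\delta^2/N$. $\blacksquare$

In the rest of the proof, implied constants depend only on $\mu,L_1,L_2,B$. Let $x^{(c,j)}$ be the $j$th sample of client $c$, and put $\xi=\mu\sqrt{\epsilon/(2L_1p)}$.

*Step 1: A one-round protocol.* Suppose that each client has a subspace $\mathcal V_c\ni\mathbf1$, of dimension at most $r$, that lies within $\ell^\infty$-distance $\delta$ of every vector $(g_i(x^{(c,j)};\theta))_{j\in[s]}$. The clients independently apply Lemma 3 with $N=\lceil4L_1K\delta^2/\mu^2\rceil$, obtaining weights $W^c$. Define
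$$\widehat F(\theta)=\frac1m\sum_{c,j}W_j^cf(x^{(c,j)};\theta).$$
At the minimizer $\theta^\star$ of $F$, the gradient of $\widehat F$ has mean zero, and $\mathbb E\|\nabla\widehat F(\theta^\star)\|_2^2\le2p\delta^2/(mN)$.

Each client uploads its selected points and weights. It rounds them so that the weights remain a probability vector and every partial derivative of its weighted loss changes by at most $\xi$. The server outputs the minimizer $\hat\theta$ of the resulting objective $\widetilde F$. Since $\widetilde F$ is $\mu$-strongly convex, $\mu\|\hat\theta-\theta^\star\|_2\le\|\nabla\widetilde F(\theta^\star)\|_2$. Hence
$$\mathbb E[F(\hat\theta)]-\min F\le\frac{L_1}{2\mu^2}\Big(\frac{4p\delta^2}{mN}+2p\xi^2\Big)\le\epsilon.$$

*Step 2: The number of points.* A client sends at most $\min\{s,N+2r\}$ points. The choice $\mathcal V_c=\operatorname{span}\{\mathbf1\}$ and $\delta=B$ is always valid, and gives $O(K)$ points.

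For a second choice, let $\Psi=((96^2D)^\eta K)^{d/(2\eta+d)}\ge1$. If $\Psi>K$, the first choice suffices. Otherwise, take $\delta=L_2\sqrt{\Psi/K}\le L_2$. Then $\sqrt D(L_2/\delta)^{1/\eta}=\Psi^{1/d}/96$, so Theorem 2 gives
$$Q(\delta)\le(96\eta/d)^d+\Psi.$$
Let $\mathcal V_c$ be spanned by $\mathbf1$ and the vectors $(w_t(x^{(c,j)}))_{j\in[s]}$ from (3). Here $r\le Q(\delta)+1$ and $N=O(\Psi)$. The better of the two choices uses
$$k=O\big(\min\{s,\ K,\ (96\eta/d)^d+\Psi\}\big)$$
points per client.

*Step 3: Rounding.* Restrict $u=g_i(\cdot;\theta)$ to an axis-parallel unit segment. It is the sum of a Taylor polynomial of degree $l$ and a remainder that, together with its derivative, is bounded by $L_2$. The polynomial stays within $B+L_2$ of a constant. By Markov's inequality for polynomials, its derivative is at most $2l^2(B+L_2)$ in absolute value. Thus $u$ is $O(\eta^2)$-Lipschitz in each coordinate.

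It therefore suffices to round each coordinate of a point to precision of order $\xi/(d\eta^2)$, and each weight to precision of order $\xi/k$, keeping the total weight equal to one. Since $k=O(p/\epsilon)$, this costs $O(d\log(d\eta p/\epsilon))$ bits per point. The one-round bound follows.

*Step 4: The term $p$.* Run gradient descent with step size $1/L_1$ from the minimizer $\theta^{(0)}$ of $f(0;\cdot)$. Bounded spread gives $F(\theta^{(0)})-\min F\le pB^2/(2\mu)$. In each round, a client uploads its average gradient minus $\nabla_\theta f(0;\theta)$. This vector lies in $[-B,B]^p$ and is rounded coordinatewise to precision $\xi$.

With gradient errors of squared norm at most $p\xi^2$, the inexact gradient descent bound [20, Lemma 2.1], restated as [1, Lemma 2], gives
$$F(\theta^{(S)})-\min F\le\Big(1-\frac\mu{L_1}\Big)^S\frac{pB^2}{2\mu}+\frac{p\xi^2}{2\mu}.$$
The last term is at most $\epsilon/4$. So $O(\log(2p/\epsilon))$ rounds and $O(p\log^2(2p/\epsilon))$ bits per client suffice. Taking $C_1\ge96^2$ sufficiently large completes the proof. $\blacksquare$

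## VII. Conclusion

The quantity $\Lambda$ determines three things, uniformly in the dimension and the order of smoothness: how many arbitrary summands a smooth loss can contain, the rank needed to approximate its gradients, and the communication that smoothness can save. The lower bounds all come from the sequential test in Lemma 1.

Several questions remain. We have not identified the best absolute constants in the base of Theorem 2. When $p$ is the smallest term in Theorem 3, we have not determined how many rounds are needed. Our protocol is optimized for bits: we do not bound its computation, and it uploads rounded data points, so it offers no privacy. The lower bound applies to private protocols as well, and it would be useful to know whether they can attain it.

## Appendix: Proof of Proposition 1

For fixed $\delta\le L_2$, we have $\Lambda(\delta)=\Theta(\eta/d+\sqrt D)$, and the same holds for $\Delta$. In part 1, this is $\Theta(d^\gamma)$. The bounds in Theorems 1 and 2 are then $\exp(\gamma d\log d+O(d))=n^{\gamma t+o(1)}$. In part 2, $\Lambda(\delta)=\Theta(1)$, and Theorem 2 applies.

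For part 3, we use the functions of [13]. Let $k=\lceil\log_2n\rceil$ and $y_i=(x_{2i-1}+x_{2i})/2$ for $i\in[k]$. The $2^k$ products $\prod_iy_i^{\sigma_i}(1-y_i)^{1-\sigma_i}$, $\sigma\in\{0,1\}^k$, are non-negative and sum to one, and each equals one at some point.

Consider a combination of them whose coefficients have range at most $\Delta$. After subtracting a constant, it is bounded by $\Delta/2$. It is affine in each $y_i\in[0,1]$, so differentiating in $y_i$ at most doubles its supremum norm. Differentiating in a coordinate of $x$ therefore does not increase that norm, and all derivatives are bounded by $\Delta/2$. By (6) with $\omega=1$, the Hölder constant is at most $\Delta\le L_2$. Adding any surplus functions to the first one gives $N=n$. $\blacksquare$
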